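# Log-Sobolev Is Enough: Dimension-Free Generators and Clustering for Multi-Modal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Adversarial Networks (GANs) with a Gaussian mixture latent space are used both to generate data and to cluster it. However, the general guarantees for such models deteriorate exponentially with the dimension of the data manifolds. Every mode produced by a Lipschitz generator satisfies a log-Sobolev inequality. In this paper, we prove that this necessary condition is also sufficient at every fixed accuracy per dimension. Any collection of log-Sobolev modes of dimension $d$ is generated, up to Wasserstein error $\varepsilon\sqrt d$, by one network whose Lipschitz constant depends on $\varepsilon$ alone. No density, smoothness or convexity is assumed. As a consequence, such modes can be learned, and clustered if they are separated, from a number of unlabeled samples that is polynomial in $d$.

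## Introduction

GANs (Goodfellow et al. 2014) represent a data distribution as the image of Gaussian noise under a network. For data on several disjoint manifolds, Pandeva and Schubert (2019) proposed MMGAN, which has one latent Gaussian for each manifold and an encoder that assigns data to clusters. They justify this design by showing that a network can map disjoint annuli close to the manifolds in Hausdorff distance. Their theorem concerns only supports. It does not say which distributions a stable generator can produce, or whether a sample of reasonable size determines the clusters. Both questions are hardest in the high-dimensional regime that motivates the model. There, even the empirical distribution of a Gaussian needs exponentially many samples to approach the truth (Arora et al. 2017).

In this paper, we answer both questions under one assumption. A Lipschitz image of a Gaussian satisfies a log-Sobolev inequality (LSI), and we show an approximate converse whose constants do not depend on the dimension (Theorem 1). Thus, at fixed accuracy per dimension, the LSI characterizes what one latent cluster can represent. We deduce that the metric entropy of the class of all log-Sobolev distributions is polynomial in the dimension. This gives polynomial sample complexity for learning and clustering their mixtures (Theorem 2). To our knowledge, both results are new even for a single mode.

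## Related Work

The theorem of Pandeva and Schubert builds on Khrulkov and Oseledets (2019). Distributional versions were proved by Dahal et al. (2022) and Wang et al. (2025), with network and sample sizes exponential in the intrinsic dimension. In the opposite direction, Tanielian et al. (2020), Salmona et al. (2022) and Tam et al. (2026) use isoperimetry to bound the gradient of a generator from below.

A further line of work constructs exact transport maps with dimension-free Lipschitz constants. It covers strongly log-concave targets (Caffarelli 2000) and log-Lipschitz perturbations of a Gaussian (Fathi, Mikulincer, and Shenfeld 2024; Gwóźdź 2026). These results need pointwise control of a density.

The closest route to Theorem 1 is the analysis of Langevin sampling under an LSI (Vempala and Wibisono 2019). A Langevin run of bounded duration is a stable map, a fact also used in the study of spin glasses (Huang and Sellke 2022). However, its Lipschitz constant depends on the smoothness of the log-density. Our main step, Lemma 2, removes this dependence. We borrow several tools:

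- the continuity of entropy in Wasserstein distance (Polyanskiy and Wu 2016);
- the choice of a generic noise level, as in pinning arguments (El Alaoui and Montanari 2022);
- time-averaged Fisher information (Balasubramanian et al. 2022);
- Moreau envelopes, which Durmus, Moulines, and Pereyra (2018) apply to convex potentials. We apply them with the opposite sign, to the log-density.

Guarantees for clustering by neighborhood graphs need a sample that is dense on each manifold, and hence exponentially large (Arias-Castro 2011). Polynomial guarantees are known for Poincaré components with separated means (Kothari, Steinhardt, and Steurer 2018). In our setting the means and covariances may coincide. The estimator combines Hermite truncation, as in Klivans, O'Donnell, and Servedio (2008), with pairwise tests in the manner of Yatracos (1985).

## Generators and Log-Sobolev Distributions

We write $\gamma_n=\mathcal N(0,\mathbb I_n)$, $G_\#\nu$ for the image of $\nu$ under $G$, and $\nu f=\int f\,d\nu$. The Wasserstein distances are $W_1\le W_2$. Relative entropy and relative Fisher information are
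$$\mathrm{KL}(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu,\qquad I(\nu|\mu)=\int\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2d\nu .$$
The letter $C$ denotes absolute constants.

A probability measure $\mu$ on $\mathbb R^p$ satisfies **LSI($\kappa$)** if
$$\mathrm{Ent}_\mu(f^2):=\int f^2\log\frac{f^2}{\mu f^2}\,d\mu\le2\kappa\int|\nabla f|^2d\mu$$
for all bounded smooth $f$ with bounded gradient. The measure may be singular. By rescaling the data, we usually take $\kappa=1$.

For an integer $d\geq1$, we say that $\mu$ has **dimension at most $d$** if, for every $s\in(0,1)$, there is a set $Q$ of at most $(2/s)^d$ points with
$$\int\operatorname{dist}(x,Q)^2d\mu\le s^2d .$$
Let $\mathcal L(d,p)$ be the class of LSI(1) measures on $\mathbb R^p$ of dimension at most $d$. Every LSI(1) measure on $\mathbb R^p$ belongs to $\mathcal L(4p,p)$, as we check in the Examples section. The parameter $d$ allows better bounds for data on lower-dimensional manifolds.

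We use the following standard facts (Bakry, Gentil, and Ledoux 2014; Ambrosio, Gigli, and Savaré 2008).

**(F1)** LSI($\kappa$) implies $\operatorname{Var}_\mu f\le\kappa\int|\nabla f|^2d\mu$. It also implies $\mu(f-\mu f\ge r)\le e^{-r^2/2\kappa}$ for 1-Lipschitz $f$. It is preserved by products. It becomes LSI($\kappa L^2$) under an $L$-Lipschitz map, and LSI($\kappa+r$) under convolution with $\mathcal N(0,r\mathbb I)$. The measure $\gamma_n$ satisfies LSI(1).

**(F2)** If $\mu$ has a smooth positive density and satisfies LSI($\kappa$), then $W_2^2(\nu,\mu)\le2\kappa\,\mathrm{KL}(\nu|\mu)\le\kappa^2I(\nu|\mu)$ (Otto and Villani 2000).

**(F3)** Let $\pi\propto e^v$ be a probability measure with finite second moment and Lipschitz $\nabla v$. The diffusion $dX_s=\nabla v(X_s)\,ds+\sqrt2\,dB_s$ preserves $\pi$. From any initial law with finite second moment, its laws $\nu_s$ satisfy $\int_0^TI(\nu_s|\pi)\,ds\le\mathrm{KL}(\nu_0|\pi)$.

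**(F4)** A probability density $e^{-V}$ on $\mathbb R^q$ with $V-|x|^2/2$ convex is a 1-Lipschitz image of $\gamma_q$ (Caffarelli 2000).

## Multi-Modal GANs in High Dimension

We first treat one mode in $\mathbb R^q$ with error of order $\sqrt q$. We then reduce the general case to $q$ of order $d$.

### Smoothing a Single Mode

Let $\mu$ be a centered LSI(1) measure on $\mathbb R^q$. For $0<r\le1$, let $\mu_r$ be the law of $X+\sqrt rZ$, where $X\sim\mu$ and $Z\sim\gamma_q$ are independent. Write its density as $e^{u_r}$, and put
$$H(r)=-\int u_r\,d\mu_r,\qquad J(r)=\int|\nabla u_r|^2d\mu_r .$$
By (F1) and (F2),
$$W_2^2(\nu,\mu_r)\le4\,\mathrm{KL}(\nu|\mu_r)\le4I(\nu|\mu_r).\tag{1}$$
Differentiating the convolution gives
$$\nabla u_r(y)=-r^{-1/2}\,\mathbb E[Z\mid X+\sqrt rZ=y],\qquad\nabla^2u_r\succeq-\mathbb I/r.\tag{2}$$
The function $J$ is nonincreasing, and $J(r)\le q/r$. De Bruijn's identity and the continuity equation of the heat flow give
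$$H'(r)=\tfrac12J(r),\qquad W_2(\mu_r,\mu_{r+h})\le\tfrac h2\sqrt{J(r)}.\tag{3}$$

The LSI gives no upper bound on $\nabla^2u_r$. For example, if $\mu$ is a Gaussian bent along a V-shaped curve, this Hessian is unbounded between the two arms. We therefore replace $\mu_r$ by a measure whose log-density has bounded Hessian. The replacement has to be accurate in Fisher information, measured under the new distribution.

**Lemma 1.** *Let $0<\delta\le r\le1$ and $0<h\le1/2$. If $\mathrm{KL}(\nu|\mu_r)\le\delta h^4q$, then*
$$W_2(\nu,\mu_r)\le2h^2\sqrt{\delta q},\qquad\int|\nabla u_r|^2d\nu\le\frac{2q}\delta,\qquad\Big|\int u_r\,d\nu+H(r)\Big|\le4h^2q .$$

*Proof.* The first bound follows from (1). By (2) and Jensen's inequality,
$$\int e^{r|\nabla u_r|^2/4}d\mu_r\le\mathbb Ee^{|Z|^2/4}=2^{q/2}.$$
The entropy inequality $\nu f\le\mathrm{KL}(\nu|\mu_r)+\log\mu_re^f$ now gives $r\int|\nabla u_r|^2d\nu\le(4\delta h^4+2\log2)q\le2q$. This proves the second bound.

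By (2), $u_r(x)-u_r(y)\le|\nabla u_r(x)|\,|x-y|+|x-y|^2/(2r)$. Integrate this against an optimal coupling of $\nu$ and $\mu_r$, once in each order. Both times the right side is at most
$$\sqrt{2q/\delta}\cdot2h^2\sqrt{\delta q}+2h^4q\le4h^2q.\qquad\square$$

**Lemma 2.** *For every $\delta\in(0,1/4]$ there are $t\in[\delta,2\delta]$, a number $1\le L\le C\delta^{-14}$ and a probability measure $\pi\propto e^v$ such that $\nabla v$ is $L$-Lipschitz and*
$$\int|\nabla v-\nabla u_t|^2d\pi\le\delta q,\qquad\int|x|^2d\pi\le4q,\qquad\int|\nabla v|^2d\pi\le Lq .$$

*Proof.* We take for $v$ a Moreau envelope of $u_t$. The error is then essentially at most $\int|\nabla u_t|^2d\pi-\int|\nabla v|^2d\pi$. We bound the first integral from above by the entropy production just before time $t$, and the second from below by the entropy production just after it. At a suitable time these nearly agree.

*Step 1: the noise level.* Put $M=\lceil5/\delta^2\rceil$ and $h=\delta/(2M)$, so that $\delta^3/12\le h\le\delta^3/10$. Divide $[\delta,2\delta]$ into $M$ intervals of length $2h$. Since $J$ is nonincreasing and $J(\delta)\le q/\delta$, the midpoint $t$ of one of them satisfies
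$$J(t-h)-J(t+h)\le\frac q{\delta M}=\frac{2hq}{\delta^2}.\tag{4}$$

*Step 2: the envelope.* Let $\tau=\delta^2h^4\le t/2$ and $L=1/\tau$, and define
$$v(x)=\min_y\Big\{u_t(y)+\frac{|x-y|^2}{2\tau}\Big\}.$$
By (2), the expression in braces is strongly convex in $y$. It becomes jointly convex in $(x,y)$ after adding $|x|^2/t$, because $|y|^2\le2|x-y|^2+2|x|^2$. Hence $v+|x|^2/t$ is convex. Moreover, $v-|x|^2/(2\tau)$ is concave, being an infimum of affine functions. Thus $\nabla v$ exists and is $L$-Lipschitz.

Write $a=\nabla u_t(x)$ and $b=\nabla v(x)$. The minimizer is $x'=x-\tau b$, and $b=\nabla u_t(x')$. So (2) gives $\langle a-b,b\rangle\ge-(\tau/t)|b|^2$. It follows that
$$|b|\le2|a|,\qquad|a-b|^2\le|a|^2-|b|^2+\frac{2\tau}t|b|^2.\tag{5}$$

Again by (2), the expression in braces is at least $u_t(x)+\langle a,y-x\rangle+|x-y|^2/(4\tau)$. Therefore
$$u_t-\tau|a|^2\le v\le u_t.\tag{6}$$
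Jensen's inequality gives $\int e^vdx=\int e^{v-u_t}d\mu_t\ge e^{-\tau J(t)}$. Hence the probability measure $\pi\propto e^v$ satisfies
$$\pi\le e^{\delta h^4q}\mu_t,\tag{7}$$
and Lemma 1 applies to it. Together with (5), this gives $\int|b|^2d\pi\le8q/\delta\le Lq$. Since $\int|x|^2d\mu_t\le3q/2$, it also gives $\int|x|^2d\pi\le4q$.

*Step 3: an upper bound for $a$.* Consider the backward heat kernel
$$P_y(dx)=e^{u_{t-h}(x)-u_t(y)}\,\mathcal N(y,h\mathbb I)(dx).$$
It is a probability measure with mean $y+h\nabla u_t(y)$. Any measure with mean $y+m$ has relative entropy at least $|m|^2/(2h)$ with respect to $\mathcal N(y,h\mathbb I)$. Thus
$$\frac h2|\nabla u_t(y)|^2\le\int u_{t-h}\,dP_y-u_t(y).$$
Let $\pi^-=\int P_y\,\pi(dy)$. Since $\int P_y\,\mu_t(dy)=\mu_{t-h}$, inequality (7) gives $\pi^-\le e^{\delta h^4q}\mu_{t-h}$. Integrate the last display against $\pi$, and apply Lemma 1 to both $\pi^-$ and $\pi$:
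$$\frac h2\int|a|^2d\pi\le H(t)-H(t-h)+8h^2q .$$
By (3), we obtain
$$\int|a|^2d\pi\le J(t-h)+16hq.\tag{8}$$

*Step 4: a lower bound for $b$.* By (6) and Lemma 1,
$$\int v\,d\pi\ge-H(t)-4h^2q-2\tau q/\delta\ge-H(t)-5h^2q .$$
By (6) and $\mathrm{KL}(\mu_{t+h}|\mu_t)\ge0$, we also have $\int v\,d\mu_{t+h}\le-H(t+h)$. Hence, by (3),
$$\int v\,d\pi-\int v\,d\mu_{t+h}\ge\frac h2J(t+h)-5h^2q.\tag{9}$$

Put $W=W_2(\pi,\mu_{t+h})$. By (3) and Lemma 1, $W\le\frac h2\big(\sqrt{J(t)}+4h\sqrt{\delta q}\big)$. Since $J(t)\le q/\delta$, this implies
$$W^2\le\frac{h^2}4\big(J(t)+9hq\big)\le\frac{h^2q}{2\delta}.\tag{10}$$

The convexity of $v+|x|^2/t$ and Young's inequality give
$$v(x)-v(y)\le\langle\nabla v(x),x-y\rangle+\frac{|x-y|^2}t\le\frac h4|\nabla v(x)|^2+\Big(\frac1h+\frac1t\Big)|x-y|^2 .$$
Integrate this against an optimal coupling of $\pi$ and $\mu_{t+h}$. With (9) and (10), we obtain
$$\int|b|^2d\pi\ge2J(t+h)-J(t)-(29+2\delta^{-2})hq.\tag{11}$$

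*Step 5: conclusion.* The last term in (5) has integral at most $16h^4q\le hq$. Combining (4), (5), (8) and (11) gives
$$\int|a-b|^2d\pi\le2\big(J(t-h)-J(t+h)\big)+(46+2\delta^{-2})hq\le\frac{10hq}{\delta^2}\le\delta q.\qquad\square$$

### Universal Approximation Theorem with Dimension-Free Constants

Lemma 2 provides no dimension-free LSI for $\pi$, so we do not know that its Langevin diffusion mixes quickly. We avoid this question by splitting $\pi$ into strongly log-concave pieces and running the diffusion from each of them. The evolved pieces always average to $\pi$, which is the measure under which Lemma 2 controls the error. We can then apply the LSI of $\mu_t$.

**Lemma 3.** *For every $\delta\in(0,1/4]$ there is $\Lambda_0\le\exp(C\delta^{-29})$ with the following property. For every $q$ and every LSI(1) measure $\mu$ on $\mathbb R^q$, there are $n\le\Lambda_0q$ and a $\Lambda_0$-Lipschitz map $G:\mathbb R^n\to\mathbb R^q$ with*
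$$W_2(G_\#\gamma_n,\mu)\le7\sqrt{\delta q}.$$

*Proof.* Center $\mu$, and take $t,L,v,\pi$ from Lemma 2. Let $(X_s)$ be the diffusion in (F3) with $X_0\sim\pi$. Put $Y=X_0+Z/\sqrt{2L}$ for an independent $Z\sim\gamma_q$. Let $\nu_s^y$ be the law of $X_s$ given $Y=y$. By stationarity, $\mathbb E\nu_s^Y=\pi$ for all $s$.

The density of $\nu_0^y$ is proportional to $\exp(v(x)-L|x-y|^2)$. By (F4), $\nu_0^y=(\Phi_y)_\#\gamma_q$ for a 1-Lipschitz map $\Phi_y$. Moreover, $\mathbb E\,\mathrm{KL}(\nu_0^Y|\pi)$ is the mutual information of $X_0$ and $Y$. It is therefore at most
$$\mathbb E\,\mathrm{KL}\Big(\mathcal N\big(X_0,\tfrac1{2L}\mathbb I\big)\,\Big|\,\mathcal N\big(0,\tfrac1{2L}\mathbb I\big)\Big)=L\,\mathbb E|X_0|^2\le4Lq .$$
Set $T=4L/\delta$. By (F3), some $s\in[0,T]$ satisfies $\mathbb E\,I(\nu_s^Y|\pi)\le\delta q$. For this $s$,
$$\mathbb E\,I(\nu_s^Y|\mu_t)\le2\,\mathbb E\,I(\nu_s^Y|\pi)+2\int|\nabla v-\nabla u_t|^2d\pi\le4\delta q .$$
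By (1),
$$\mathbb E\,W_2^2(\nu_s^Y,\mu_t)\le16\delta q.\tag{12}$$

Next, we discretize time. Let $N=\lceil9Te^{2LT}/\delta\rceil$ and $\theta=s/N$, so that $\theta L\le1$. Define $\hat X_0=X_0$ and
$$\hat X_{j+1}=\hat X_j+\theta\nabla v(\hat X_j)+\sqrt2\,(B_{(j+1)\theta}-B_{j\theta}).$$
For $j\theta\le r\le(j+1)\theta$, stationarity gives
$$\|X_r-X_{j\theta}\|_{L^2}\le\theta\sqrt{Lq}+\sqrt{2\theta q}\le3\sqrt{\theta q}.$$
Hence the errors $e_j=\|\hat X_j-X_{j\theta}\|_{L^2}$ satisfy $e_{j+1}\le(1+\theta L)e_j+3\theta L\sqrt{\theta q}$. It follows that $e_N\le3e^{LT}\sqrt{\theta q}\le\sqrt{\delta q}$.

Together with (12), this shows that for some $y$ the law of $\hat X_N$ given $Y=y$ is within $5\sqrt{\delta q}$ of $\mu_t$ in $W_2$. Since $W_2(\mu_t,\mu)\le\sqrt{2\delta q}$, it is within $7\sqrt{\delta q}$ of $\mu$.

This conditional law is $G_\#\gamma_{(N+1)q}$, where $G(z_0,\dots,z_N)=x_N$ is defined by
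$$x_0=\Phi_y(z_0),\qquad x_{j+1}=x_j+\theta\nabla v(x_j)+\sqrt{2\theta}\,z_{j+1}.$$
By the Cauchy–Schwarz inequality,
$$|G(z)-G(z')|\le e^{LT}\Big(|z_0-z_0'|+\sqrt{2\theta}\sum_{j=1}^N|z_j-z_j'|\Big)\le e^{LT}\sqrt{1+2T}\,|z-z'| .$$
Finally, $LT=4L^2/\delta\le C\delta^{-29}$, which bounds both $N+1$ and the Lipschitz constant. $\square$

We now pass to the intrinsic dimension and combine the modes in one network.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an integer $\Lambda\le\exp(C\varepsilon^{-60})$ such that the following holds for all $d,p,K$ and all $\mu_1,\dots,\mu_K\in\mathcal L(d,p)$. There are a latent dimension $n\le\Lambda d$, means $m_1,\dots,m_K\in\mathbb R^n$ and a $\Lambda$-Lipschitz ReLU network $G:\mathbb R^n\to\mathbb R^p$ with*
$$W_2\big(G_\#\mathcal N(m_k,\mathbb I_n),\,\mu_k\big)\le\varepsilon\sqrt d\qquad\text{for all }k .$$

*Proof.* Fix $k$, put $s=\varepsilon/12$, and take the set $Q$ from the definition of dimension. Let $q=\lceil Cd\log(2/s)\rceil\ge d$. By the Johnson–Lindenstrauss lemma, there is a map $F:Q\to\mathbb R^q$ with
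$$\tfrac12|x-y|\le|F(x)-F(y)|\le|x-y|\qquad(x,y\in Q).$$
By Kirszbraun's theorem, $F$ extends to a 1-Lipschitz map on $\mathbb R^p$, and its inverse on $F(Q)$ extends to a 2-Lipschitz map $\Psi:\mathbb R^q\to\mathbb R^p$. Then $|\Psi(F(x))-x|\le3\operatorname{dist}(x,Q)$ for all $x$.

The measure $F_\#\mu_k$ satisfies LSI(1). Apply Lemma 3 to it with $\delta=\varepsilon^2d/(56^2q)$, and let $G_k$ be the resulting generator followed by $\Psi$. Then $G_k$ is $2\Lambda_0$-Lipschitz and
$$W_2\big((G_k)_\#\gamma_{n_0},\mu_k\big)\le14\sqrt{\delta q}+3s\sqrt d=\tfrac12\varepsilon\sqrt d .$$
By adding unused coordinates, we take the same $n_0\le\Lambda_0q$ for all $k$. Since $\delta^{-1}\le C\varepsilon^{-2}\log(24/\varepsilon)$, both $2\Lambda_0$ and $n_0/d$ are at most $\exp(C\varepsilon^{-60})$.

Each remaining step adds an arbitrarily small error. First, compose every $G_k$ with the projection onto a large centered ball of radius $B$. Next, choose 2-Lipschitz functions $\chi_1,\dots,\chi_K:\mathbb R\to[0,1]$ with sum 1 and $\chi_k=1$ on $[k-\frac14,k+\frac14]$. On $\mathbb R^{n_0+1}$ define
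$$G(z,\zeta)=\sum_k\chi_k(\zeta/D)\,G_k(z),\qquad m_k=(0,kD).$$
This map is bounded and $(2\Lambda_0+2KB/D)$-Lipschitz. Under $\mathcal N(m_k,\mathbb I)$ it equals $G_k(z)$ with probability tending to 1 as $D\to\infty$. Fix a sufficiently large $D\ge2KB$.

Finally, mollify $G$, interpolate it linearly on a fine regular triangulation of a large cube, and precompose with the projection onto that cube. The derivatives of the interpolants converge uniformly, so the Lipschitz constant increases by at most 1. The result is continuous and piecewise affine with finitely many pieces. Every such map is a ReLU network (Arora et al. 2018). $\square$

Conversely, by (F1), every mode of a $\Lambda$-Lipschitz generator satisfies LSI($\Lambda^2$). This gives a characterization.

**Corollary 1.** *For a sequence of measures $\mu^{(p)}$ on $\mathbb R^p$, the following are equivalent.*

1. *For every $\varepsilon>0$ there is $\Lambda$ such that each $\mu^{(p)}$ is within $W_2$-distance $\varepsilon\sqrt p$ of a $\Lambda$-Lipschitz image of a standard Gaussian.*
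2. *For every $\varepsilon>0$ there is $\kappa$ such that each $\mu^{(p)}$ is within $W_2$-distance $\varepsilon\sqrt p$ of an LSI($\kappa$) measure.*

*Proof.* The first statement implies the second by (F1). For the converse, rescale the LSI($\kappa$) approximation by $\kappa^{-1/2}$ and apply Lemma 3 with $\delta=\min\{1/4,\varepsilon^2/(49\kappa)\}$. The total error is at most $2\varepsilon\sqrt p$. $\square$

### Cluster Recovery

The LSI does not provide any finite description of a measure. Theorem 1 does, because a Lipschitz map of a Gaussian is close to a polynomial of bounded degree. For $R\ge1$, let $\mathcal L(d,p,R)$ consist of the measures in $\mathcal L(d,p)$ with $\int|x|^2d\mu\le R^2d$.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $A\le\exp(C\varepsilon^{-60})$ such that $\mathcal L(d,p,R)$ contains an $\varepsilon\sqrt d$-net $\mathcal S$ for $W_2$ with*
$$\log|\mathcal S|\le p\,(2d)^A\log(2R).$$

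*Proof.* Given $\mu$ in the class, apply Theorem 1 with $K=1$ and accuracy $\varepsilon/6$. We may assume $m_1=0$ and $n=\Lambda d$. Expand $G=\sum_\alpha c_\alpha h_\alpha$ in orthonormal Hermite polynomials, with $c_\alpha\in\mathbb R^p$. Then
$$\sum_\alpha|\alpha|\,|c_\alpha|^2=\int\|\nabla G\|_{\mathrm{HS}}^2\,d\gamma_n\le\Lambda^3d .$$
Hence truncation at degree $m=\lceil36\Lambda^3/\varepsilon^2\rceil$ changes $G$ by at most $\varepsilon\sqrt d/6$ in $L^2(\gamma_n)$.

The truncated map lies in the ball of radius $2R\sqrt d$ of a fixed Euclidean space of dimension $D\le p(n+1)^m$. This ball has an $(\varepsilon\sqrt d/6)$-net with at most $(1+24R/\varepsilon)^D$ points. The corresponding images of $\gamma_n$ are the centers of $W_2$-balls of radius $\varepsilon\sqrt d/2$ which cover the class. Choose one member of the class from each ball that meets it. The claimed bound holds with $A\le Cm\log(2\Lambda)$. $\square$

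**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $A\le\exp(C\varepsilon^{-60})$ such that the following holds. Let $\mathbb P=\sum_{k=1}^Kw_k\mu_k$ be a mixture with $\mu_k\in\mathcal L(d,p,R)$ and $w_k\ge w>0$. Assume $\varepsilon^2d\ge250\log(2/w)$. An estimator that knows $d,R,w,\varepsilon$ and receives*
$$N\ge Cw^{-2}\Big(p\,(2d)^A\log(2R)+\log(2/\alpha)\Big)$$
*independent unlabeled samples from $\mathbb P$ achieves the following with probability at least $1-\alpha$.*

1. *It returns a finite set of distributions whose Hausdorff distance from $\{\mu_1,\dots,\mu_K\}$, with respect to $W_1$, is at most $\varepsilon\sqrt d$.*
2. *If $W_1(\mu_k,\mu_l)\ge8\varepsilon\sqrt d$ for all $k\ne l$, it also returns $K$ and an encoder $E$ which, up to a permutation of the labels, satisfies*
$$\mu_k(E\ne k)\le Ke^{-2\varepsilon^2d}\qquad\text{for all }k .$$

*Proof.* Put $r=\varepsilon\sqrt d/5$ and $\beta=w^2/8$, and let $\mathcal S$ be an $r$-net from Lemma 4. For $\nu,\nu'\in\mathcal S$, Kantorovich duality gives a 1-Lipschitz discriminator $f_{\nu\nu'}$ with
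$$\nu f_{\nu\nu'}-\nu'f_{\nu\nu'}=W_1(\nu,\nu').$$
We choose them so that $f_{\nu'\nu}=-f_{\nu\nu'}$, and denote their set by $\mathcal F$.

Let $x_1,\dots,x_N$ be the sample. The estimator **accepts** $\nu\in\mathcal S$ if there is an index set $U$ with $|U|\ge wN/2$ such that
$$\#\{i\in U:|f(x_i)-\nu f|>2r\}\le\beta N\qquad\text{for every }f\in\mathcal F .$$
It returns the accepted measures.

Let $y_i$ be the hidden label of $x_i$. Consider the event that every label occurs at least $wN/2$ times and
$$\#\{i:|f(x_i)-\mu_{y_i}f|>r\}\le\beta N\qquad\text{for every }f\in\mathcal F.\tag{13}$$
For fixed $f$, each index is counted in (13) with probability at most $2e^{-r^2/2}\le\beta/2$, by (F1). By Chernoff's bounds, the event fails with probability at most $Ke^{-wN/8}+|\mathcal S|^2e^{-\beta N/6}$. Since $K\le1/w$, this is at most $\alpha$. We work on this event.

Choose $\nu_k\in\mathcal S$ with $W_1(\nu_k,\mu_k)\le r$. By (13), $\nu_k$ is accepted with $U=\{i:y_i=k\}$.

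Conversely, let $\nu$ be accepted with some set $U$. Some label $k$ occurs in $U$ at least $|U|/K\ge4\beta N$ times. Take $f=f_{\nu\nu_k}$. At least one of these indices satisfies both $|f(x_i)-\nu f|\le2r$ and $|f(x_i)-\mu_kf|\le r$. Hence $W_1(\nu,\nu_k)=\nu f-\nu_kf\le4r$, and so $W_1(\nu,\mu_k)\le5r$. This proves the first claim.

For the second claim, put $\rho=\varepsilon\sqrt d$. Accepted measures near the same mode are within $2\rho$ of each other, while those near different modes are at least $6\rho$ apart. Thus they form exactly $K$ recognizable groups. Pick a representative $\hat\nu_k$ of each group, and set
$$f_{kl}=f_{\hat\nu_k\hat\nu_l},\qquad c_{kl}=\tfrac12(\hat\nu_kf_{kl}+\hat\nu_lf_{kl}).$$
Define $E(x)=k$ if $f_{kl}(x)>c_{kl}$ for all $l\ne k$. By antisymmetry there is at most one such $k$, and we put $E(x)=1$ if there is none. We have $\mu_kf_{kl}-c_{kl}\ge3\rho-\rho=2\rho$. So (F1) gives $\mu_k(f_{kl}\le c_{kl})\le e^{-2\rho^2}$, and a union bound over $l$ finishes the proof. $\square$

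The separation condition holds, in particular, if the data manifolds are at distance at least $8\varepsilon\sqrt d$ from each other. For small $\varepsilon$ and large $d$, this gap can be much smaller than the distance from a sample point to its nearest neighbor on its own manifold.

## Examples

**Arbitrary log-Sobolev distributions.** Let $X\sim\mu$ be centered, where $\mu$ satisfies LSI(1) on $\mathbb R^p$. By (F1), $\mathbb E|X|^2\le p$ and $\mathbb E|X|^4\le5p^2$. Let $Q$ be an $s\sqrt p$-net of the ball of radius $3\sqrt p/s$, containing the origin, with $|Q|\le(1+6/s^2)^p\le(2/s)^{4p}$. Then
$$\mathbb E\operatorname{dist}(X,Q)^2\le s^2p+\frac{s^2}{9p}\,\mathbb E|X|^4\le2s^2p .$$
Hence $\mu\in\mathcal L(4p,p)$, and both theorems apply with no assumption on the geometry of the support.

**Data manifolds.** Consider a closed connected $d$-dimensional submanifold of $\mathbb R^p$ with Ricci curvature at least 1. Its normalized volume satisfies LSI(1) by the Bakry–Émery criterion. By the theorems of Myers and Bishop–Gromov, the manifold is covered by $(C/s)^d$ balls of radius $s\sqrt d$. Thus its volume measure lies in $\mathcal L(Cd,p)$, whatever the embedding. The same holds for every 1-Lipschitz image of this measure.

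**The scale $\sqrt d$ cannot be improved.** Let $\nu$ have density proportional to $|x|^{1/2}$ on $[-a,a]$. The reciprocal of this density is integrable, so $(\sup f-\inf f)^2\le C_a\int|f'|^2d\nu$ on this interval. Rothaus's inequality $\mathrm{Ent}_\nu(f^2)\le\mathrm{Ent}_\nu((f-\nu f)^2)+2\operatorname{Var}_\nu f$ then yields an LSI. By scaling, $\nu$ satisfies LSI(1) for small $a$.

By Gaussian isoperimetry, a $\Lambda$-Lipschitz function of a Gaussian vector lies within $s$ of its median with probability at least $\gamma_1([-s/\Lambda,s/\Lambda])$. In contrast, $\nu([-s,s])$ is of order $s^{3/2}$. So $\nu$ is not a weak limit of the laws of such functions, and it has $W_2$-distance at least some $c(\Lambda)>0$ from all of them. Summing over coordinates, every $\Lambda$-Lipschitz generator satisfies
$$W_2(G_\#\gamma_n,\nu^{\otimes d})\ge c(\Lambda)\sqrt d$$
in every latent dimension $n$. Thus no dimension-free Lipschitz constant achieves error $o(\sqrt d)$ on the whole class.

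## Conclusions

This paper identified the distributions that a Gaussian mixture latent space and a stable generator can represent in high dimension. At fixed accuracy per dimension, they are the mixtures of log-Sobolev modes. The same assumption makes the modes learnable, and separated modes clusterable, from polynomially many samples. The results concern representation and sample size only: our estimator is not computationally efficient, and we prove nothing about gradient training. The dependence on $\varepsilon$ is large and has not been optimized. We leave open whether it can be made polynomial, and whether a Poincaré inequality can replace the LSI.

## References

Ambrosio, L.; Gigli, N.; and Savaré, G. 2008. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

Arias-Castro, E. 2011. Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Trans. Inf. Theory* 57.

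Arora, R.; Basu, A.; Mianjy, P.; and Mukherjee, A. 2018. Understanding deep neural networks with rectified linear units. *ICLR*.

Arora, S.; Ge, R.; Liang, Y.; Ma, T.; and Zhang, Y. 2017. Generalization and equilibrium in generative adversarial nets. *ICML*.

Bakry, D.; Gentil, I.; and Ledoux, M. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Balasubramanian, K.; Chewi, S.; Erdogdu, M.; Salim, A.; and Zhang, S. 2022. Towards a theory of non-log-concave sampling. *COLT*.

Caffarelli, L. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Dahal, B.; Havrilla, A.; Chen, M.; Zhao, T.; and Liao, W. 2022. On deep generative models for approximation and estimation of distributions on manifolds. *NeurIPS*.

Durmus, A.; Moulines, É.; and Pereyra, M. 2018. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM J. Imaging Sci.* 11.

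El Alaoui, A., and Montanari, A. 2022. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68.

Fathi, M.; Mikulincer, D.; and Shenfeld, Y. 2024. Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE* 63.

Goodfellow, I., et al. 2014. Generative adversarial nets. *NeurIPS*.

Gwóźdź, M. 2026. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052.

Huang, B., and Sellke, M. 2022. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*.

Khrulkov, V., and Oseledets, I. 2019. Universality theorems for generative models. arXiv:1905.11520.

Klivans, A.; O'Donnell, R.; and Servedio, R. 2008. Learning geometric concepts via Gaussian surface area. *FOCS*.

Kothari, P.; Steinhardt, J.; and Steurer, D. 2018. Robust moment estimation and improved clustering via sum of squares. *STOC*.

Otto, F., and Villani, C. 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

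Pandeva, T., and Schubert, M. 2019. MMGAN: Generative adversarial networks for multi-modal distributions. arXiv:1911.06663.

Polyanskiy, Y., and Wu, Y. 2016. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62.

Salmona, A.; de Bortoli, V.; Delon, J.; and Desolneux, A. 2022. Can push-forward generative models fit multimodal distributions? arXiv:2206.14476.

Tam, E.; Liu, Q.; Engelhardt, B.; and Bai, R. 2026. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484.

Tanielian, U.; Issenhuth, T.; Dohmatob, E.; and Mary, J. 2020. Learning disconnected manifolds: a no GANs land. arXiv:2006.04596.

Vempala, S., and Wibisono, A. 2019. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.

Wang, K.; Niu, H.; Wang, Y.; and Li, D. 2025. Deep generative models: complexity, dimensionality, and approximation. arXiv:2504.00820.

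Yatracos, Y. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
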